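# Learning rotations with little randomness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every deterministic algorithm for learning rotations of $\mathbb{R}^n$ is defeated by some sequence of examples. We ask how many algorithms from a well-chosen list a single sequence can defeat. If the learner sees each instance before choosing its rotation, the answer is one. If it must choose first, the answer is exactly $n-1$, except that it is three for $n=3$. In both cases this gives the exact number of random bits needed for low regret, which does not depend on the number of trials $T$. When reflections are also allowed and the learner chooses first, the answer becomes $\Theta(\log T)$, with no dependence on $n$ for large $T$. Regret $O(\sqrt{nT})$ then takes about $\frac12\log T$ random bits in expectation, but only $\log\log T\pm O(1)$ bits with probability $0.99$. Our algorithm is exponential weighting with caps that depend on rank. For rotations it rests on the fact, proved here, that every matrix in the convex hull of $\mathcal{SO}(n)$, $n\ne3$, is the average of $n$ rotations.

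## 1 Introduction

In online learning of rotations, a learner predicts how unit vectors are moved and competes with the best rotation in hindsight. Hazan, Kale and Warmuth [HKW10] showed that deterministic learners can be forced to have regret $T$, and that all learners can be forced to have regret $\Omega(\sqrt{nT})$. The journal version [HKW16] replaces their perturbed-leader algorithm with a randomized form of gradient descent, whose expected regret is $O(\sqrt{nT})$. Nie [Nie15] studies loss-dependent bounds. The conference paper also considers a learner who must commit before seeing the instance, and a learner of general orthogonal matrices. The optimal regret has the same order in all these variants.

The argument against determinism attacks one algorithm at a time. *How many deterministic algorithms can one sequence defeat at once?* An algorithm with $b$ random bits is a list of $2^b$ deterministic ones, so the answer determines how much randomness the problem needs. It also separates the variants, as the following table shows. Here $\kappa=n$ for $n\neq3$ and $\kappa=4$ for $n=3$. Precise statements are in Section 2.3.

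| Problem | Defeated at once | Bits, in expectation | Bits, with probability $1-\delta$ |
|---|---|---|---|
| Instance first | $1$ | $1$ | $\lceil\log\frac1\delta\rceil$ |
| Matrix first, $\mathcal{SO}(n)$ | $\kappa-1$ | $\lceil\log n\rceil$ | $\lceil\log\frac{\kappa-1}\delta\rceil$ |
| Matrix first, $\mathcal{O}(n)$ | $\Theta(\log T)$ | $\frac12\log T\pm O(\log 2n)$ | $\log\log T+\log\frac1\delta\pm O(1)$ |

In the last row, a high-probability guarantee is exponentially cheaper than a guarantee in expectation. This row includes $n=1$, which is binary prediction against two constant experts. We do not know of an earlier source for the $\log\log T$ bound even in that case.

Online algorithms with a bounded number of random bits are called *barely random* in competitive analysis [RWS94]. The general method of sampling seeds and taking a union bound over inputs [BKKK11, Mik16] gives seeds of length of order $\log T$. For online bipartite matching, Buchbinder, Naor and Wajc [BNW23] found a doubly logarithmic threshold by different methods.

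Our algorithm follows the pattern of Blackwell approachability [Bla56]. It puts weights on the members of the list, and assigns them matrices whose weighted average is the choice of a good learner over the convex hull. For rotations this can be done exactly when no weight exceeds $1/\kappa$, so we cap the weights as in [WK08]. For orthogonal matrices, equal caps leave a rounding error of the order of the cap. We instead let the caps grow geometrically with rank, giving the *smallest* cap to the *worst* member. Members who have already failed then supply the low-order digits of the rounding, and the error becomes exponentially small in their number.

**Outline of paper:** Section 2 states the results and three supporting lemmas. Section 3 gives the algorithm and the upper bounds, and Section 4 the lower bounds. The lemmas are proved in the appendices.

## 2 Preliminaries and Problem Statement

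### 2.1 Notation.

The group $\mathcal G$ is either $\mathcal{SO}(n)$ or $\mathcal O(n)$. We assume $n\ge2$, except that Theorems 3–5 also allow $n=1$. The convex hull $\operatorname{conv}\mathcal G$ contains $0$ and lies in the unit ball of the spectral norm. We write $\log$ for the binary logarithm, $H$ for entropy in nats, and $J=\operatorname{diag}(1,\dots,1,-1)$. We often use the following fact:

$$\text{an orthogonal matrix of determinant } -1 \text{ has an eigenvalue } -1, \text{ and hence trace at most } n-2. \tag{1}$$

Running times assume exact real arithmetic. We charge $O(n^3)$ for a singular value decomposition (SVD) or a real Schur form, and do not count the solution of one monotone scalar equation per trial.

### 2.2 Teams of Deterministic Learners.

In trial $t=1,\dots,T$ the learner chooses $R_t\in\mathcal G$. The example is a pair of unit vectors $(x_t,y_t)$, and the loss is $L_t(R_t)$, where

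$$L_t(W)=1-y_t^\top Wx_t .$$

On $\mathcal G$ this equals $\frac12\|Wx_t-y_t\|^2\in[0,2]$. In the **open** protocol, $R_t$ may depend on $x_t$ and the earlier examples. In the **blind** protocol, it may depend only on the earlier examples. The regret is $\sum_tL_t(R_t)-L^\star$, where

$$L^\star=\min_{R\in\mathcal G}\sum_tL_t(R)=\min_{W\in\operatorname{conv}\mathcal G}\sum_tL_t(W)\le T .$$

A **team** of size $K$ is a list of $K$ deterministic algorithms, all run on the same sequence. An algorithm with $b$ random bits follows a uniformly random member of a team of size $2^b$. The sequence may depend on the team, but not on the random choice of member.

### 2.3 Main Results.

The first two theorems cover the following settings:

$$\kappa=\begin{cases}2&\text{open protocol, either group,}\\ n&\text{blind protocol, }\mathcal{SO}(n),\ n\ne3,\\ 4&\text{blind protocol, }\mathcal{SO}(3).\end{cases}$$

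**Theorem 1** *Let $K\ge\kappa$, $N=2n+\ln(K/\kappa)$ and $L\ge N$. There is a team of size $K$ such that, on every sequence with $L^\star\le L$, any $\kappa$ members have average regret at most $6\sqrt{NL}$. In particular, at most $\kappa-1$ members exceed this bound. The whole team runs in $O(Kn^3+K\log K)$ time per trial.*

**Theorem 2** *For any $\kappa-1$ deterministic algorithms, there is a sequence of $T$ examples on which each of them has regret at least $\frac{2T}{\kappa(\kappa-1)}-2$.*

The next three theorems cover the remaining setting, $\mathcal O(n)$ in the blind protocol.

**Theorem 3** *Let $m\ge1$, $K\ge2m$, $N=2n+\ln(K/m)$ and $L\ge N$. There is a team of size $K$ such that, on every sequence of $T$ examples with $L^\star\le L$, fewer than $2m$ members have regret above*

$$6\sqrt{NL}+12\,(3/4)^m\,T .$$

*The whole team runs in $O(n^3+K\log K)$ time per trial.*

**Theorem 4** *For every $\alpha\in(0,\frac12)$ there are $c,C>0$ with the following property. If $T\ge Cn^24^k$, then for any $k$ deterministic algorithms there is a sequence of $T$ examples on which at least $\alpha k$ of them have regret at least $cT/(n2^k)$.*

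**Theorem 5** *For every team of size $K$, there is a sequence of $T$ examples on which its average regret is at least $\frac{2T}{(n+1)K}$.*

In terms of random bits, these results read as follows.

**Corollary 6** *(a) In the settings of Theorem 1, $\lceil\log\kappa\rceil$ bits suffice for expected regret $O(\sqrt{nT})$. For $0<\delta<1$, $\lceil\log\frac{\kappa-1}{\delta}\rceil$ bits suffice for regret $O(\sqrt{(n+\ln(1/\delta))T})$ with probability $1-\delta$. In each case, one bit fewer does not allow regret $o(T)$.*

*(b) For $\mathcal O(n)$ in the blind protocol, let $\delta\le\frac14$, let $T$ exceed a suitable absolute constant, and let $n\le T^{1/12}$. Expected regret $O(\sqrt{nT})$ takes $\frac12\log T\pm O(\log 2n)$ bits. Regret $O(\sqrt{(n+\ln(1/\delta))T})$ is achieved with probability $1-\delta$ using $\log\log T+\log\frac1\delta+O(1)$ bits. Even regret $T^{2/3}$ with this probability requires $\log\log T+\log\frac1\delta-O(1)$ bits.*

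The threshold $\frac12$ in Theorem 4 is sharp. Apply Theorem 1 separately to $\mathcal{SO}(n)$ and to its coset $J\cdot\mathcal{SO}(n)$, with $K/2$ members each. The best orthogonal matrix lies in one of the two, so at most $K/2+\kappa-1$ members fail.

### 2.4 Decomposing with Prescribed Weights.

In the following lemmas, the weights are given and only the matrices may be chosen. Both are proved in Appendix A.

**Lemma 7** *Let $\lambda\in\mathbb R^K$ be a probability vector.*

*(a) Suppose $\max_j\lambda_j\le1/n$ if $n\neq 3$, and $\max_j\lambda_j\le1/4$ if $n=3$. Then every $W\in\operatorname{conv}\mathcal{SO}(n)$ equals $\sum_j\lambda_jR_j$ for some rotations $R_j$.*

*(b) Suppose $\max_j\lambda_j\le1/2$. Then for every $W\in\operatorname{conv}\mathcal O(n)$ and unit vector $x$, there are rotations with $\sum_j\lambda_jR_jx=Wx$.*

*Given the sorted weights, the rotations can be found in $O(Kn^3)$ time.*

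Part (a) is an analogue for rotations of the work of Kadison and Pedersen on means of unitary operators [KP85], and we borrow their way of evening out two weights. The hull itself is described in [SPW15]. The general theory of [OS00, KLM09] describes weighted sums of orbits by inequalities from Schubert calculus, and offers another route to the existence of the $R_j$. Our proof is elementary and constructive.

**Lemma 8** *Let $\lambda\in\mathbb R^K$ be a probability vector with*

$$\lambda_i\le\varepsilon+\tfrac13\sum_{l<i}\lambda_l\qquad\text{for all } i. \tag{2}$$

*For every $W\in\operatorname{conv}\mathcal O(n)$, one can find in $O(n^3+K)$ time matrices $R_1,\dots,R_K\in\mathcal O(n)$, at most four of them distinct, such that $\sum_i\lambda_iL_t(R_i)\le L_t(W)+6\varepsilon$ for every example $(x_t,y_t)$.*

The proof uses a convex version of the fact that four orthogonal matrices suffice to express a real matrix as a linear combination [LP02].

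### 2.5 Learning over the Convex Hull.

We need a learner that may play any point of the hull. Matrix Exponentiated Gradient [TRW05], applied to a symmetric embedding as in [HKS12], provides one. Appendix B gives the standard analysis.

**Lemma 9** *For every $\gamma>0$ there is a deterministic rule that computes $W_t\in\operatorname{conv}\mathcal G$ from the first $t-1$ examples, in $O(n^3)$ time per trial, such that*

$$\sum_tL_t(W_t)\le(1+\gamma)\Big(L^\star+\frac{2n\ln2}{\gamma}\Big).$$

## 3 Algorithm and Analysis

The parameters are a rate $\gamma\in(0,1]$ and caps $0<a_1\le\dots\le a_K$ with $\sum_ia_i\ge1$. Put $\eta=\gamma/2$. Each member simulates the whole team, so each is a deterministic algorithm in its own right.

---

**Algorithm 1** Rank-Capped Weights

1. Set $z_j=0$ for $j=1,\dots,K$.
2. **For** $t=1$ to $T$:
   1. Rank the members by cumulative loss, $z_{(1)}\ge\dots\ge z_{(K)}$, breaking ties by index.
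   2. Give the member of rank $i$ the weight $\lambda_{t,(i)}=\min\{a_i,\ \theta e^{\eta z_{(i)}}\}$, where $\theta>0$ makes the weights sum to one.
   3. Compute $W_t$ by Lemma 9.
   4. Obtain $R_{t,1},\dots,R_{t,K}$ from $W_t$ and $\lambda_t$ by Lemma 7 or Lemma 8.
   5. Member $j$ plays $R_{t,j}$ and adds its loss $\ell_{t,j}=L_t(R_{t,j})$ to $z_j$.

---

The feasible set of weights changes whenever the ranking does. Because the caps increase with rank, these changes cost nothing.

**Theorem 10** *For every probability vector $\mu$ with $\mu_i\le a_i$ for all $i$, the final cumulative losses satisfy*

$$\sum_i\mu_iz_{(i)}\le(1+\gamma)\sum_t\lambda_t\cdot\ell_t+\frac{2(\ln K-H(\mu))}{\gamma}.$$

**Proof:** For an assignment $b$ of the caps to the members, define

$$F_b(z)=\max\{\,p\cdot z+H(p)/\eta\ :\ p\text{ a probability vector with } p\le b\,\}.$$

By the Karush–Kuhn–Tucker conditions, the maximizer has the form $\lambda_j=\min\{b_j,\theta e^{\eta z_j}\}$. So $\lambda_t$ is the maximizer for the assignment used in trial $t$. We follow $F$ through the two changes that a trial causes.

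*Adding the losses.* Let $D$ denote relative entropy. First-order optimality of $\lambda_t$ gives

$$p\cdot z+H(p)/\eta\le F_b(z)-D(p\|\lambda_t)/\eta$$

for every feasible $p$. Hence

$$F_b(z+\ell_t)-F_b(z)\le\max_p\Big[p\cdot\ell_t-\frac{D(p\|\lambda_t)}{\eta}\Big]=\frac1\eta\ln\sum_j\lambda_{t,j}e^{\eta\ell_{t,j}},$$

where the maximum is over all probability vectors. For $\ell\in[0,2]$ we have $e^{\eta\ell}\le1+(e^\gamma-1)\ell/2$. Since $e^\gamma-1\le\gamma+\gamma^2$, the increase is at most $(1+\gamma)\lambda_t\cdot\ell_t$.

*Reassigning the caps.* The new assignment is reached by repeatedly exchanging the caps of two members $i,j$ with $z_i\ge z_j$ and $b_i\ge b_j$. We show that such an exchange cannot increase $F$. Let $p$ be feasible after the exchange, so that $p_i\le b_j$ and $p_j\le b_i$. If $p_j\le b_j$, then $p$ was feasible before. Otherwise $p_j>p_i$, and swapping these two entries gives a vector that was feasible before. It has the same entropy, and its inner product with $z$ is no smaller.

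The potential starts at no more than $(\ln K)/\eta$. After a last reassignment according to the final ranking, it is at least $\sum_i\mu_iz_{(i)}+H(\mu)/\eta$. ■

Suppose now that the decomposition guarantees $\lambda_t\cdot\ell_t\le L_t(W_t)+\beta$ in every trial. Put $h=\ln K-H(\mu)$ and $N=2n+h$. For $L\ge\max\{N,L^\star\}$, choose $\gamma=\sqrt{N/L}$. Theorem 10, Lemma 9 and the inequality $(1+\gamma)^2\le1+3\gamma\le4$ give

$$\sum_i\mu_iz_{(i)}-L^\star\le3\gamma L+\frac{8n\ln2+2h}{\gamma}+2\beta T\le6\sqrt{NL}+2\beta T. \tag{3}$$

**Proof of Theorem 1:** Take all caps equal to $1/\kappa$. Use Lemma 7(a) in the blind protocol, and Lemma 7(b) with $x=x_t$ in the open protocol. In both cases $\beta=0$. Apply (3) with $\mu$ uniform on the first $\kappa$ ranks, which hold the $\kappa$ worst members. ■

**Proof of Theorem 3:** Take $\varepsilon=(3/4)^m$ and $a_i=\varepsilon(4/3)^{i-1}$, so that $a_i=\varepsilon+\frac13\sum_{l<i}a_l$.

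We check that the weights, listed by rank, satisfy (2). As $i$ grows, $a_i$ increases and $\theta e^{\eta z_{(i)}}$ does not. So the ranks whose weight equals their cap form an initial segment $1,\dots,k$, possibly empty. On this segment (2) holds with equality. For $i>k$,

$$\lambda_{t,(i)}\le\theta e^{\eta z_{(k+1)}}<a_{k+1}=\varepsilon+\tfrac13\sum_{l\le k}\lambda_{t,(l)} ,$$

which implies (2). Lemma 8 therefore gives $\beta=6\varepsilon$.

Since $a_{m+1}=1$, we may take $\mu$ uniform on the ranks $m+1,\dots,2m$. Then $h=\ln(K/m)$ and $z_{(2m)}\le\sum_i\mu_iz_{(i)}$. So (3) bounds the regret of every member of rank $2m$ or later. ■

## 4 Lower Bounds

In the blind protocol, the matrices of deterministic algorithms can be computed from the past examples. We may therefore build a sequence one example at a time, knowing what each algorithm is about to play.

**Proof of Theorem 2:** The open protocol is Theorem 5 of [HKW10]: the examples $x_t=e_1$, $y_t=-R_te_1$ give loss $2T$, while $L^\star\le T$. In the blind protocol we attack the $\kappa-1$ algorithms in cyclic order. Let $R$ be the rotation of the one under attack.

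Suppose $n\ne3$. By (1), there is a unit vector $x$ with $JRx=-x$. Present the example $(x,Jx)$, on which $R$ has loss $2$. The matrix $(1-\frac2n)J$ is the average of the rotations $J(I-2e_ie_i^\top)$, and it has loss $2/n$ on every such example. So every algorithm has regret at least $2\lfloor T/(n-1)\rfloor-2T/n$.

Suppose $n=3$, and let $R',R''$ be the other two rotations. Choose unit vectors $u',u''$ fixed by $R^\top R'$ and $R^\top R''$ respectively, with $u'\cdot u''\ge0$. Let $x$ be their normalized sum, and present $(x,-Rx)$. Again $R$ has loss $2$. Since $(x\cdot u')^2\ge\frac12$, we have

$$x^\top R^\top R'x\ge2(x\cdot u')^2-1\ge0 .$$

So $R'$ has loss at least $1$, and likewise $R''$. As $L^\star\le T$, every algorithm has regret at least $\lfloor T/3\rfloor$. ■

The next proof repeats a random sign over a long block of trials, a device familiar from learning with limited switching [AT18]. Our learners may switch freely, so the blocks cannot be time intervals. We keep one block open for each possible pattern of determinants.

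**Proof of Theorem 4:** Let $Z$ be a standard normal variable. Choose $\rho>0$ and $\alpha'$ with $\alpha<\alpha'<\Pr[Z\le-3\rho]$. By the central limit theorem there is an integer $A\ge9/\rho^2$ such that, for all $M\ge A$, a sum of $M$ independent fair signs is at most $-3\rho\sqrt M$ with probability at least $\alpha'$. Set

$$c=\frac{\rho}{2\sqrt A},\quad C=\max\Big\{A,\frac{4}{c^2(\alpha'-\alpha)}\Big\},\quad P=2^k,\quad B=\Big\lfloor\frac{T}{AP^2}\Big\rfloor,\quad M=\Big\lfloor\frac TB\Big\rfloor .$$

Then $B\ge T/(2AP^2)$ and $M\ge AP^2$.

*The sequence.* The *pattern* of trial $t$ is $(\det R_{t,1},\dots,\det R_{t,k})$. Group the successive trials of each pattern into blocks of $B$. When a trial opens a new block, draw a fresh fair sign for that block. Let $\sigma_t$ be the sign of the block that contains trial $t$. Draw $i_t$ uniformly from $\{1,\dots,n\}$ and present

$$x_t=e_{i_t},\qquad y_t=\operatorname{diag}(1,\dots,1,\sigma_t)\,e_{i_t}.$$

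*Reduction to determinants.* Fix an algorithm $j$, and condition on the past and on $\sigma_t$. The expected loss of $j$ is $1-\frac1n\operatorname{tr}(\operatorname{diag}(1,\dots,1,\sigma_t)R_{t,j})$. By (1), this is at least $(1-\sigma_t\det R_{t,j})/n$. The matrix $E=(I+J)/2\in\operatorname{conv}\mathcal O(n)$ has expected loss $1/n$. Hence

$$\text{Regret}_j\ge-\frac{X}{n}+Y,\qquad X=\sum_t\sigma_t\det R_{t,j},$$

where $Y$ is the sum of the terms $L_t(R_{t,j})-L_t(E)$ minus their conditional means. These are martingale differences, so $\mathbf E Y=0$ and $\mathbf EY^2\le4T$.

*The fluctuation of $X$.* Number the blocks in order of opening. At least $M$ are opened. Let $B_s$ be the final length of block $s$, and let $\xi_s$ be its sign times the $j$-th entry of its pattern. Then $X=\sum_sB_s\xi_s$. A block's pattern is determined before its sign is drawn, so $\xi_1,\dots,\xi_M$ are independent fair signs.

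At most $P$ blocks are incomplete. Therefore $\sum_{s\le M}(B-B_s)\le PB$ and $\sum_{s>M}B_s\le T-MB+PB\le(P+1)B$. It follows that

$$\Big|X-B\sum_{s\le M}\xi_s\Big|\le3PB\le\rho B\sqrt M .$$

So with probability at least $\alpha'$ we have $-X\ge2\rho B\sqrt M\ge2cT/P$.

Put $r=cT/(nP)$. By Chebyshev's inequality, $\Pr[Y<-r]\le4T/r^2\le\alpha'-\alpha$. Thus each algorithm has regret at least $r$ with probability at least $\alpha$. The expected number of such algorithms is at least $\alpha k$, so some sequence produces at least that many. ■

**Proof of Theorem 5:** Let $g=\frac{2}{(n+1)K}$ and $W=\operatorname{diag}(1,\dots,1,1-ng)\in\operatorname{conv}\mathcal O(n)$. In every trial we make the team's average loss exceed the loss of $W$ by at least $g$.

If some member plays a matrix of determinant $-1$, let $x=y$ be a unit eigenvector of that matrix for the eigenvalue $-1$. The average loss is at least $2/K=(n+1)g$, while $W$ loses at most $ng$.

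Otherwise, (1) shows that the average $\bar R$ of the team's matrices has $\operatorname{tr}(J\bar R)\le n-2$, whereas $\operatorname{tr}(JW)=n-2+ng$. So $J_{ii}(W_{ii}-\bar R_{ii})\ge g$ for some $i$. Present $(e_i,Je_i)$. ■

**Proof of Corollary 6:** For the upper bounds take $L=T$. If $T<N$, the trivial regret bound $2T$ already suffices.

For (a), apply Theorem 1 with $K=2^b$. Conversely, by Theorem 2, some sequence gives linear regret to $\min\{K,\kappa-1\}$ members. With one bit fewer, this is the whole team in the first claim, and more than a $\delta$ fraction of it in the second.

For (b), Theorem 5 shows that expected regret $O(\sqrt{nT})$ needs $K=\Omega(\sqrt T/n^{3/2})$. Uniform weights satisfy (2) with $\varepsilon=1/K$, so Lemmas 8 and 9 show that any $K\ge\sqrt T$ suffices.

For the high-probability upper bound, use Theorem 3 with $m=\lceil\log_{4/3}T\rceil$ and with $K$ the least power of two that is at least $2m/\delta$. For the lower bound, let $k_0=\lfloor\frac15\log T\rfloor$. Apply Theorem 4 with $\alpha=\frac13$ to $k=\min\{K,k_0\}$ members. At least $k/3$ of them have regret at least $cT^{43/60}>T^{2/3}$, so $\delta K\ge k/3$. Since $\delta<\frac13$, this forces $k=k_0$ and $K\ge k_0/(3\delta)$. ■

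## 5 Conclusions

Rotations and orthogonal matrices have the same order of regret, but need very different amounts of randomness. Rotations can absorb any small change of weights exactly, so the number of algorithms that must fail does not grow with $T$. Once the determinant is a choice, some rounding is unavoidable, and each further failure reduces its cost by a constant factor.

The exact base of the exponential in Theorems 3 and 4 remains open. It would also be useful to run one member of a team without simulating all the others.

## A Proofs of the Decomposition Lemmas

We identify planar rotations with unit complex numbers. For $k\ge2$, every complex number of modulus at most $k$ is a sum of $k$ unit complex numbers. This gives the first half of the following fact, and multiplying by $\operatorname{diag}(1,-1)$ gives the second:

> **(P)** If $k\ge 2$ and $|s|\le k$, then $\operatorname{diag}(s,s)$ is a sum of $k$ planar rotations, and $\operatorname{diag}(s,-s)$ is a sum of $k$ planar reflections.

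**Proof of Lemma 8:** By the SVD we may assume $W=\operatorname{diag}(d)$, where $1=d_0\ge d_1\ge\dots\ge d_n\ge d_{n+1}=0$. Let $E_k$ be the diagonal matrix with $k$ ones followed by $n-k$ zeros. Then $W=\sum_{k=0}^n(d_k-d_{k+1})E_k$. Grouping the terms by the parity of $n-k$ expresses $W$ as a convex combination of two diagonal matrices with entries in $[0,1]$.

In the matrix for even $n-k$, the entries agree in the pairs $(n-1,n),(n-3,n-2),\dots$. In the matrix for odd $n-k$, the last entry is $0$, and the entries agree in the pairs $(n-2,n-1),(n-4,n-3),\dots$. In both, any entry left over is the first one, and it equals $1$. By (P), and since $0=\frac12(1-1)$, each of the two matrices is the average of two orthogonal matrices. Thus $W=\sum_{r=1}^4p_rQ_r$, with $Q_r\in\mathcal O(n)$ and $p$ a probability vector.

Take four bins of capacities $p_r+\frac34\varepsilon$, and place $\lambda_K,\dots,\lambda_1$ into them in this order. Just before $\lambda_i$ is placed, the total free capacity is $3\varepsilon+\sum_{l\le i}\lambda_l$. By (2) this is at least $4\lambda_i$, so some bin $r$ has room. Place $\lambda_i$ there and set $R_i=Q_r$. Since losses lie in $[0,2]$,

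$$\sum_i\lambda_iL_t(R_i)\le\sum_r\big(p_r+\tfrac34\varepsilon\big)L_t(Q_r)\le L_t(W)+6\varepsilon .\qquad ■$$

For Lemma 7, the main step is the case of equal weights.

**Claim 11** *Every $W\in\operatorname{conv}\mathcal{SO}(n)$ is the average of $n$ rotations if $n\ne3$, and of four rotations if $n=3$.*

**Proof:** Call a vector in $\{\pm1\}^n$ *odd* or *even* according to its number of minus signs. The parity polytope

$$\mathcal P_n=\{d\in[-1,1]^n:\ s\cdot d\le n-2\text{ for all odd }s\}$$

is the convex hull of the even vectors. By Horn's theorem [Hor54, Theorem 8], it is also the set of diagonals of rotations. See [RSW23] for both descriptions and for a construction of the rotation. In particular, $\operatorname{diag}(d)\in\operatorname{conv}\mathcal{SO}(n)$ if and only if $d\in\mathcal P_n$.

Every matrix has a *signed SVD* $U\operatorname{diag}(d)V^\top$, with $U,V\in\mathcal{SO}(n)$ and $d_1\ge\dots\ge d_{n-1}\ge|d_n|$. So we may assume that $W=\operatorname{diag}(d)$, with $d\in\mathcal P_n$ ordered in this way.

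For $n=2$ we have $d_1=d_2$, and (P) applies. For $n\in\{3,4\}$, take a rotation $R$ with diagonal $d$. Let $D_1,\dots,D_4$ be the diagonal matrices formed from the first $n$ entries of the rows of a $4\times4$ Hadamard matrix. The columns of that matrix are orthogonal, so $W=\frac14\sum_jD_jRD_j$.

For $n\ge5$ we use induction. Put $w=nd$. We must write $\operatorname{diag}(w)$ as a sum of $n$ rotations.

**Case 1: $w_1\ge n-2$.** We subtract one rotation and remove one dimension. Put $c=w_1-(n-1)\in[-1,1]$ and $h=(w_1+w_n)/2\ge0$. If $w_n<0$, then

$$n|w_n|\le w_1+\dots+w_{n-1}-w_n\le n(n-2).$$

So in all cases $w_n\ge-(n-2)$, which gives $2h\ge1+c$. Consequently $(h-c)^2-(h-1)^2=(1-c)(2h-1-c)\ge0$, and

$$|h-1|\le|h-c|\le h+1 .$$

There are therefore planar rotations $Q,G$ with $hI-Q=(h-c)G^2$. Since $G\operatorname{diag}(1,-1)G=\operatorname{diag}(1,-1)$, we get $\operatorname{diag}(w_1,w_n)-Q=G\operatorname{diag}(w_1-c,w_n-c)G$. Let $Q$ and $G$ act on the coordinates $1,n$ and fix the others. Then

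$$\operatorname{diag}(w)-Q=G\operatorname{diag}(n-1,v_2,\dots,v_n)\,G,$$

where $v_i=w_i-1$ for $2\le i<n$, and $v_n=w_n-c$.

We claim that $v\in(n-1)\mathcal P_{n-1}$. We have $|v_n|\le n-1$, and for $2\le i<n$,

$$-1\le v_i\le n-2+c,\qquad v_n-v_i\le1-c,\qquad -v_n-v_i\le2 .$$

It remains to check that $s\cdot v\le(n-1)(n-3)$ for odd $s$.

- If the only minus sign is at $n$, then $s\cdot v=w_1+\dots+w_{n-1}-w_n-(2n-3)\le(n-1)(n-3)$.
- If the only minus sign is at some $i<n$, then $s\cdot v\le(1-c)+(n-3)(n-2+c)=(n-1)(n-3)-(n-4)(1-c)$.
- If there are at least three minus signs, then any three of those coordinates contribute at most $3\le n-1$ in total. Each of the other $n-4$ coordinates contributes at most $n-1$.

Since $n-1\ge4$, induction shows that $\operatorname{diag}(v)$ is a sum of $n-1$ rotations $R_j$. Hence $\operatorname{diag}(w)=Q+\sum_jG(1\oplus R_j)G$.

In the remaining cases we subtract two rotations and remove two dimensions. It suffices to find a vector $p$ and a pair of coordinates such that:

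1. $\operatorname{diag}(p)$ is a sum of two rotations;
2. on the pair, the entries of $w-p$ are equal and have absolute value at most $n-2$;
3. on the other coordinates, $\operatorname{diag}(w-p)$ is a sum of $n-2$ rotations.

Indeed, (P) and direct sums then express $\operatorname{diag}(w-p)$ as a sum of $n-2$ rotations.

**Case 2: $w_1<n-2$ and $n\ge6$.** The cube $[-(n-4),n-4]^{n-2}$ lies in $(n-2)\mathcal P_{n-2}$. So by induction, condition 3 holds whenever the entries concerned have absolute value at most $n-4$. Note that $n-4\ge2$.

The $n-2$ consecutive gaps among $w_1,\dots,w_{n-1}$ sum to at most $n-2$. Choose $i\le n-2$ with $g=w_i-w_{i+1}\le1$, and take the pair $(i,i+1)$.

If $w_n\ge0$, let $p_{i+1}=p_n=2-g$, and let all other entries of $p$ be $2$. Condition 1 follows from (P). On the pair, both entries of $w-p$ equal $w_i-2$. All entries of $w-p$ lie in $[-2,n-4]$, because $w_n+g\le w_i$.

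If $w_n<0$, let $p_i=g/2$, $p_{i+1}=-g/2$ and $p_n=-2$, and let all other entries be $2$. By (P), $\operatorname{diag}(p)$ is a sum of two matrices that reflect the plane of the pair, negate coordinate $n$ and fix the rest. These are rotations. On the pair, both entries of $w-p$ equal $(w_i+w_{i+1})/2$. All other entries have absolute value at most $n-4$.

**Case 3: $w_1<3$ and $n=5$.** We first show that $\operatorname{diag}(u_1,u_2,u_3)$ is a sum of three rotations whenever

$$|u_2+u_3|\le3+u_1\quad\text{and}\quad|u_2-u_3|\le3-u_1,\quad\text{with equality in at least one.} \tag{4}$$

These are the four inequalities $s\cdot u\le3$ for odd $s$. They imply $|u_i|\le3$, and even sign changes permute them transitively. So we may assume $u_1+u_2+u_3=-3$. The numbers $(u_i+3)/2$ are then nonnegative with sum $3$. By the Schur–Horn theorem [Hor54], they are the eigenvalues of a symmetric matrix with unit diagonal. Equivalently, $\frac12(\operatorname{diag}(u)+3I)=\sum_{j=1}^3q_jq_j^\top$ for some unit vectors $q_j$. Thus $\operatorname{diag}(u)$ is the sum of the rotations $2q_jq_j^\top-I$.

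Suppose first that $w_5\le1$ and $w_1+w_2-w_5\ge1$. Put

$$t=\tfrac12(w_1+w_2-w_5-5),\qquad g=\tfrac12(w_3-w_4),\qquad p=(2,t,g,-g,-t).$$

Both $t$ and $g$ lie in $[-2,2]$. So condition 1 holds by (P), with reflections in the planes $(2,5)$ and $(3,4)$. On the pair $(3,4)$, both entries of $w-p$ equal $(w_3+w_4)/2\in[0,3]$. The other entries form $u=(w_1-2,\,w_2-t,\,w_5+t)$. This vector satisfies (4), because

$$0\le u_2+u_3=w_2+w_5\le w_1+1=3+u_1,\qquad u_2-u_3=5-w_1=3-u_1 .$$

Otherwise $w_5>1$ or $w_1<1$, so the entries of $w$ all lie in $[1,3]$ or all lie in $[-1,1]$. In both situations $\tau=(w_2-w_1)+(w_3-1)$ lies in $[-2,2]$, using $w_2,w_3\ge0$ in the second. Put

$$t=\tfrac12(\tau+w_4-w_5),\qquad t'=\tfrac12(\tau-w_4+w_5),\qquad p=(2,t,t',t,t').$$

Both $t$ and $t'$ lie in $[-2,2]$, so condition 1 holds by (P). On the pair $(4,5)$, both entries of $w-p$ equal $(w_4+w_5-\tau)/2$. This lies in $[-1,2]$, since $0\le w_4+w_5\le w_2+w_3$. The other entries form $u=(w_1-2,\,w_2-t,\,w_3-t')$. This vector satisfies (4), because

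$$u_2+u_3=w_1+1=3+u_1,\qquad|u_2-u_3|=|(w_2-w_3)-(w_4-w_5)|\le2\le3-u_1 .\qquad ■$$

**Proof of Lemma 7:** We first show that two weights can be moved toward each other. Let $\alpha\ge\alpha'\ge\beta'\ge\beta\ge0$ with $\alpha+\beta=\alpha'+\beta'$, and let $R,S$ be rotations. In a suitable orthonormal basis, $R^\top S$ is a direct sum of planar rotations, together with an entry $1$ if $n$ is odd. In each plane,

$$\alpha'-\beta'\le\alpha-\beta\le|\alpha+\beta e^{i\phi}|\le\alpha'+\beta' .$$

So $\alpha+\beta e^{i\phi}=\alpha'e^{i\phi_1}+\beta'e^{i\phi_2}$ for some angles $\phi_1,\phi_2$. Assembling the planes and multiplying by $R$ gives rotations $R',S'$ with $\alpha R+\beta S=\alpha'R'+\beta'S'$.

A probability vector with entries at most $1/\kappa$ is majorized by $(1/\kappa,\dots,1/\kappa,0,\dots,0)$. Up to order, it is therefore obtained from that vector by at most $K-1$ moves of the above kind [HLP52, §2.19]. Hence every average of $\kappa$ rotations can be rewritten with the weights $\lambda$.

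Part (a) now follows from Claim 11. For (b), write $Wx$ as the midpoint of two unit vectors, and start from the average of two rotations that take $x$ to these vectors.

Each move takes $O(n^3)$ time. The construction in Claim 11 takes $O(n^4)$ time, and it is used only when $K\ge n$. ■

## B Proof of Lemma 9

For $W\in\operatorname{conv}\mathcal G$, let $X(W)=\begin{pmatrix}I&W\\W^\top&I\end{pmatrix}$. Its eigenvalues are $1\pm\sigma_i$, where the $\sigma_i$ are the singular values of $W$. With the unit vector $v_t=(y_t,-x_t)/\sqrt2$, we have $L_t(W)=v_t^\top X(W)v_t$. Define

$$\psi(W)=\operatorname{tr}\big(X(W)\ln X(W)\big)=\sum_i\varphi(\sigma_i),\qquad\varphi(s)=(1+s)\ln(1+s)+(1-s)\ln(1-s).$$

This function is strictly convex, with values in $[0,2n\ln2]$. Let $W_t$ minimize $f_t=\psi+\gamma\sum_{\tau<t}L_\tau$ over $\operatorname{conv}\mathcal G$. The hull contains $0$, and $\varphi'(s)\to\infty$ as $s\to1$. So $\|W_t\|<1$, and $X_t=X(W_t)$ is positive definite.

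Let $\Delta(X,X')=\operatorname{tr}(X\ln X-X\ln X'-X+X')$. First-order optimality gives $f_t(W)\ge f_t(W_t)+\Delta(X(W),X_t)$. Therefore

$$\begin{aligned}\min f_{t+1}-\min f_t&\ge\min_{X\succeq0}\big[\Delta(X,X_t)+\gamma v_t^\top Xv_t\big]\\&=\operatorname{tr}X_t-\operatorname{tr}\exp(\ln X_t-\gamma v_tv_t^\top)\\&\ge(1-e^{-\gamma})L_t(W_t),\end{aligned}$$

where the last step is the Golden–Thompson inequality. Now sum over $t$. The loss bound follows from $\min f_1=0$, $\min f_{T+1}\le2n\ln2+\gamma L^\star$ and $1-e^{-\gamma}\ge\gamma/(1+\gamma)$.

To compute $W_t$, take a signed SVD $\sum_{\tau<t}y_\tau x_\tau^\top=U\operatorname{diag}(g)V^\top$. In these bases the problem is invariant under conjugation by diagonal sign matrices. Its unique minimizer is thus $U\operatorname{diag}(d)V^\top$, where $d$ minimizes $\sum_i(\varphi(d_i)-\gamma g_id_i)$ over the cube for $\mathcal O(n)$, and over $\mathcal P_n$ for $\mathcal{SO}(n)$. The solution is

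$$d_i=\tanh\big((\gamma g_i-\nu J_{ii})/2\big).$$

For $\mathcal O(n)$ we take $\nu=0$. For $\mathcal{SO}(n)$ we take the least $\nu\ge0$ for which $\sum_iJ_{ii}d_i\le n-2$, which gives the optimum subject to this one constraint.

The other constraints of $\mathcal P_n$ then hold as well. If $\nu=0$, then $d_1\ge\dots\ge d_{n-1}\ge|d_n|$, so the diagonal of $J$ maximizes $s\cdot d$ among odd $s$. If $\nu>0$, the constraint is tight. Any other odd $s$ differs from the diagonal of $J$ in at least two places, so $s\cdot d+\sum_iJ_{ii}d_i\le2(n-2)$, and hence $s\cdot d\le n-2$. ■
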